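\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\bPhi}{\bar\Phi}

\title{Exact rate and range of validity of the chi-square approximation\\ for the high-dimensional influence measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-dimensional influence measure of Zhao, Leng, Li and Wang records how much the marginal correlations $\rho_1,\ldots,\rho_p$ move when one of $n$ observations is deleted. It is calibrated by a $\chi^2(1)$ limit, which is known for normal data whose predictor correlation matrix satisfies $\tr(\Sigma^2)=O(p^r)$ with $r<2$. We determine when this calibration is correct and how accurate it is. Let $\tau=\tr(\Sigma^2)/p^2$ and $\gamma=\sum_j\rho_j^2/p$. For normal data the limit holds if and only if $n\to\infty$ and $\tau\to0$. When the $|\rho_j|$ stay away from one, the Kolmogorov distance is bounded above and below by constant multiples of $n^{-1/2}+\gamma^{1/2}+\tau$, for all $n$, $p$ and $\Sigma$. We also bound the relative error of the $p$-values and find where they cease to be accurate. As a consequence, on clean data the Benjamini--Hochberg rule attains its nominal level if and only if $(\tau+\gamma)\log^2n\to0$, and its false discovery rate tends to one if this quantity diverges. Finally, we characterize the chi-square limit for nonnormal data with four bounded moments when $\gamma\to0$.
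\end{abstract}

\section{Introduction}\label{sec1}

Case deletion is the usual way to find out whether a regression analysis depends too heavily on one observation. Cook's distance \cite{Cook} applies it to the least squares estimate, which is not available when the number of predictors $p$ exceeds the sample size $n$. Zhao, Leng, Li and Wang \cite{ZLLW} applied it to the marginal correlations instead. Their \emph{high-dimensional influence measure} $\mathcal D_k$ is the mean squared change in these correlations when observation $k$ is deleted. Their main theorem states that $n^2\mathcal D_k\to\chi^2(1)$ in distribution as $\min(n,p)\to\infty$. It assumes normal data with no influential point, marginal correlations that do not change with $p$, and a predictor correlation matrix $\Sigma$ with
\begin{equation}\label{old}
\tr(\Sigma^2)=O(p^r)\qquad\text{for some }r<2.
\end{equation}
Observations are then flagged by passing the $n$ chi-square $p$-values to the Benjamini--Hochberg rule \cite{BH}.

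This proposal has been developed in several directions. Zhao, Liu, Niu and Leng \cite{ZLNL} took minima and maxima of the measure over random subsamples in order to deal with masking and swamping, and proved that both have the same limit. Barry et al.\ \cite{Barry} studied analogues based on expectiles. These are the closest results to ours, and both retain normality and a condition of the form \eqref{old}. Distribution theory for other diagnostics is given by Zhang, Asgharian and Lindquist \cite{ZAL} for influence on a selected model, and by Cui \cite{Cui} for M-estimation with $p$ comparable to $n$.

As far as we know, all available results on the chi-square limit of $\mathcal D_k$ are sufficient conditions for convergence in distribution. They do not say whether the conditions are needed or how large the error is. Nor do they justify the diagnostic procedure, because a rule that tests $n$ hypotheses relies on $p$-values of order $1/n$, about which convergence in distribution gives no information.

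Our first contribution is to replace the limit theorem by a two-sided finite-sample bound. Write $\tau=\tr(\Sigma^2)/p^2$, and let $\gamma$ be the mean of the squared marginal correlations. We show that the Kolmogorov distance between $n^2\mathcal D_k$ and $\chi^2(1)$ has exact order
\[
n^{-1/2}+\gamma^{1/2}+\tau .
\]
The lower bound holds for every normal model whose marginal correlations stay away from $\pm1$, and not merely for a worst case. With no condition on those correlations, the limit holds if and only if $n\to\infty$ and $\tau\to0$.

Our second contribution concerns the tail. We bound the relative error of the chi-square $p$-values, and compute the factor by which they become too small at the edge of their range of validity. This gives a necessary and sufficient condition for the procedure of \cite{ZLLW} to have its nominal level on clean data. Liu and Shao \cite{LiuShao} found a transition of the same kind for large-scale $t$-tests, and the idea of locating it through moderate deviations is theirs. There the cause is skewness. Here the transition occurs for exactly normal data.

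Our third contribution is to remove normality and the linear model. With four bounded moments and $\gamma\to0$, we identify what the chi-square limit requires of the response and of the predictors.

A simple case shows why the tail matters. Let $p\ge n$, let all pairs of predictors have correlation $\theta$, and let the response load on their common factor. The chi-square limit then holds exactly when $\theta\to0$, whereas \eqref{old} asks for $\theta$ to be polynomially small in $p$. Yet at $\theta=1/\log n$ the Benjamini--Hochberg rule flags some observation in a clean sample with probability tending to one.

Section~\ref{sec2} gives a decomposition of the measure and the results for normal data. Section~\ref{sec3} works out two examples, Section~\ref{sec4} treats nonnormal data, and Section~\ref{sec5} concludes. The proofs are in the Appendix.

\section{Null distribution of the influence measure}\label{sec2}

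\subsection{The measure and its two versions}

Let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, be i.i.d., with $n\ge4$ and $p\ge1$. Thus there is no influential point. The measure is invariant to location and scale, so we take every variable to have mean zero and variance one. Write $\Sigma=E(X_1X_1^\top)$ and $\rho=E(X_1Y_1)$. Let $\hat\rho_j$ and $\hat\rho_j^{(k)}$ estimate $\rho_j$ with and without observation $k$, and define
\[
\mathcal D_k=\frac1p\sum_{j=1}^p\bigl(\hat\rho_j-\hat\rho_j^{(k)}\bigr)^2,\qquad T_k=n^2\mathcal D_k .
\]
In the \emph{known-moment version}, $\hat\rho_j=n^{-1}\sum_iX_{ij}Y_i$ and $\hat\rho_j^{(k)}=(n-1)^{-1}\sum_{i\ne k}X_{ij}Y_i$. This is the statistic in Theorem~1 of \cite{ZLLW}. In the \emph{Pearson version}, $\hat\rho_j$ and $\hat\rho_j^{(k)}$ are the ordinary sample correlations, so means and variances are re-estimated after the deletion. A correlation involving a constant column is set to zero. All our theorems cover both versions.

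For $v,w\in\mathbb R^p$ we use the \emph{normalized} inner product and norm
\[
\langle v,w\rangle=p^{-1}\sum_jv_jw_j,\qquad \|v\|^2=\langle v,v\rangle .
\]
The Euclidean norm is $|\cdot|$, and $[Z]_q=(E|Z|^q)^{1/q}$. The standard normal density and upper tail are $\phi$ and $\bPhi$. Set
\[
\tau=\frac{\tr(\Sigma^2)}{p^2},\qquad \mu=\frac{\lambda_{\max}(\Sigma)}p,\qquad \gamma=\|\rho\|^2,\qquad \delta=\gamma+\frac1n,\qquad \epsilon=\tau+\delta .
\]
Since $\Sigma-\rho\rho^\top$ is a covariance matrix,
\begin{equation}\label{order}
\gamma\le\mu\le\tau^{1/2}\le1 .
\end{equation}
The two versions differ through the following vector and diagonal matrix:
\[
\begin{array}{lll}
\text{known-moment:}& a_j^*=\rho_j,&\Lambda=I,\\[2pt]
\text{Pearson:}& a_j^*=\rho_j(1-\rho_j^2)/2,\quad&\Lambda=\operatorname{diag}(1-\rho_j^2).
\end{array}
\]
We put $\kappa=\|a^*\|^2$. In limit statements, $n$, $p$ and the law of $(X_1,Y_1)$ may all vary along the sequence. We use two conditions.
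\begin{itemize}
\item[(C.1)] $(X_1,Y_1)$ is jointly normal.
\item[(C.2)] $\max_j|\rho_j|\le\rho_0$ for a fixed $\rho_0<1$.
\end{itemize}
Condition (C.1) is the normal linear model of \cite{ZLLW}, with $\Sigma$ allowed to be singular. Condition (C.2) holds whenever the noise accounts for a fixed fraction of the variance of $Y_1$. It makes $\kappa$ comparable to $\gamma$, and our finite-sample upper bounds do not need it. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $\rho_0$ where (C.2) is used.

\subsection{A decomposition}

We first separate one scalar $B$, which plays the role of the deleted response, from everything else. In the Pearson version, a rotation argument makes $B$ exactly independent of the other terms and leaves a remainder of order $1/n$.

\begin{proposition}\label{prop1}
Suppose that \textup{(C.1)} holds. There are a $\sigma$-field $\cF$, a real variable $B$ independent of $\cF$, and a random vector $F\in\mathbb R^p$ determined by $B$ and $\cF$, such that $\|F\|^2$ has the law of $T_k$. There are also $\cF$-measurable vectors $a,V,U$ and scalars $A,H\ge0$, with $\|a\|\le A$ and $A^2\ge(1+H^2)/n$, that have the following properties. Write $K=\|V\|^2$ and $J=\langle a,V\rangle$.
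\begin{enumerate}
\item[(a)] $B$ has an even density $f$ with $|f(y)-\phi(y)|\le C\min\{1,(1+y^4)/n\}\phi(y)$. When $B^2\le n/4$,
\begin{equation}\label{decomp}
\|F-B^2a-BV-U\|\le C(AB^4+H|B|^3+H^4)/n .
\end{equation}
\item[(b)] We have $|EK-1|\le C\delta$. For $q\ge2$ and $\delta_q=\gamma+q/n$,
\begin{gather*}
[H]_q\le Cq^{1/2},\qquad [A]_q\le C\delta_q^{1/2},\qquad [\|U\|]_q\le Cq\delta_q^{1/2},\\
[J]_q\le C\{q\delta_q(\mu+q/n)\}^{1/2},\qquad [K-1]_q\le C\{(q\epsilon)^{1/2}+q\mu+q^2/n\}.
\end{gather*}
\item[(c)] There is an $\cF$-measurable $V^*\sim N(0,\Sigma^*)$, where $\Sigma^*=\Lambda(\Sigma-\rho\rho^\top)\Lambda$, such that
\[
E\|V-V^*\|^2+E\|a-a^*\|^2\le C/n,\qquad E(J-\langle a^*,V^*\rangle)^2\le C(\mu+1/n)/n .
\]
\item[(d)] $E\langle U,V\rangle^2\le C\delta\epsilon^{1/2}$. If \textup{(C.2)} holds, then $E\|U\|^2\ge c\delta$.
\end{enumerate}
\end{proposition}

For the joint behavior of $T_1,\ldots,T_n$ we use a cruder approximation by independent variables. Let $T_k^*=\|\psi_k\|^2$, where
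\[
\psi_{kj}=X_{kj}Y_k-\rho_j\qquad\text{or}\qquad\psi_{kj}=X_{kj}Y_k-\rho_j(X_{kj}^2+Y_k^2)/2
\]
in the known-moment and Pearson versions, respectively. The second expression is the classical influence function of a correlation coefficient, which Devlin, Gnanadesikan and Kettenring \cite{DGK} used for outlier detection.

\begin{proposition}\label{prop2}
Suppose that \textup{(C.1)} holds. For each $q\ge2$ there is a constant $C_q$, depending only on $q$, such that $[T_k^{1/2}-(T_k^*)^{1/2}]_q\le C_qn^{-1/2}$.
\end{proposition}

\subsection{Theoretical properties}

Define the absolute error and the tail ratio by
\[
\Delta=\sup_{t\ge0}\bigl|P(T_k>t)-P(\chi^2(1)>t)\bigr|,\qquad R(t)=\frac{P(T_k>t)}{P(\chi^2(1)>t)} .
\]

\begin{theorem}\label{thm1}
Suppose that \textup{(C.1)} holds.
\begin{enumerate}
\item For all $n\ge4$, $p\ge1$, $\Sigma$ and $\rho$, we have $\Delta\le C(n^{-1/2}+\gamma^{1/2}+\tau)$. If \textup{(C.2)} also holds, then
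\[
c(n^{-1/2}+\gamma^{1/2}+\tau)\le\Delta\le C(n^{-1/2}+\gamma^{1/2}+\tau).
\]
\item Along any sequence of models, $T_k\to\chi^2(1)$ in distribution if and only if $n\to\infty$ and $\tr(\Sigma^2)=o(p^2)$.
\end{enumerate}
\end{theorem}

Theorem~1 of \cite{ZLLW} is the special case $\tau=O(p^{r-2})$ of the sufficiency statement, and its assumption that the $\rho_j$ do not change with $p$ is not needed. The terms $n^{-1/2}$ and $\gamma^{1/2}$ arise near $t=0$, where the chi-square density is unbounded. The next theorem describes the values of $t$ used in testing.

\begin{theorem}\label{thm2}
Suppose that \textup{(C.1)} holds.
\begin{enumerate}
\item For all $t\ge0$ with $(1+t)^2\epsilon\le c$,
\begin{equation}\label{relative}
|R(t)-1|\le C\Bigl\{(1+t)^2\Bigl(\frac1n+\gamma+\tau\Bigr)+\frac{\delta}{(t+\delta)^{1/2}}\Bigr\}.
\end{equation}
\item Suppose also that \textup{(C.2)} holds, that $t\to\infty$ with $t^2/n\to0$, and that
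\[
t^2(\tau+2\kappa)/4\to\nu\in[0,\infty].
\]
Then $\liminf R(t)\ge e^\nu$. If in addition $t\mu\to0$, then $R(t)\to e^\nu$.
\end{enumerate}
\end{theorem}

Thus the size of the test at any fixed level is in error by $O(n^{-1}+\gamma+\tau)$. The two parts together also give the exact range of validity. Under (C.1) and (C.2), for any $t_n\to\infty$ with $t_n=o(n^{1/2})$,
\[
\sup_{0\le t\le t_n}|R(t)-1|\to0\qquad\text{if and only if}\qquad t_n^2(\tau+\gamma)\to0 .
\]
For necessity, apply part 2 along a subsequence on which $\nu>0$.

\subsection{Influence diagnosis}

Let $P_k=2\bPhi(T_k^{1/2})$ be the chi-square $p$-values, and fix $\alpha\in(0,1)$. The Benjamini--Hochberg rule flags at least one observation exactly when the ordered $p$-values satisfy $P_{(i)}\le\alpha i/n$ for some $i$. On clean data every flag is false, so the false discovery rate, $\FDR$, is the probability of this event.

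\begin{theorem}\label{thm3}
Suppose that \textup{(C.1)} and \textup{(C.2)} hold and $n\to\infty$. If $(\tau+2\kappa)\log^2n\to\nu\in[0,\infty]$, then
\[
\liminf\FDR\ge\min(1,\alpha e^\nu),
\]
and $\FDR\to\min(1,\alpha e^\nu)$ if in addition $\mu\log n\to0$. In particular,
\[
\FDR\to\alpha\qquad\text{if and only if}\qquad(\tau+\gamma)\log^2n\to0,
\]
and $\FDR\to1$ if $(\tau+\gamma)\log^2n\to\infty$.
\end{theorem}

Under \eqref{old}, inequality \eqref{order} gives $\tau+\gamma=O(p^{r/2-1})$. The procedure of \cite{ZLLW} therefore has the nominal level on clean data when $p^{1-r/2}/\log^2n\to\infty$. No upper bound on $p$ is required.

\section{Examples}\label{sec3}

In both examples we assume (C.1) and (C.2) and let $n\to\infty$.

\medskip\noindent\emph{Model 1: bounded eigenvalues.} This includes the autoregressive design used in the simulations of \cite{ZLLW}. Here $\tau$ has order $1/p$ and $\gamma=O(1/p)$, so the size error at a fixed level is $O(1/n+1/p)$. The distance $\Delta$ has exact order $n^{-1/2}+p^{-1/2}$ if $\sum_j\rho_j^2$ stays away from zero, and $n^{-1/2}+p^{-1}$ if $\rho=0$. We have $\FDR\to\alpha$ if and only if $p/\log^2n\to\infty$. If $p\to\infty$ with $p=o(\log^2n)$, then $\FDR\to1$, although \eqref{old} holds with $r=1$.

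\medskip\noindent\emph{Model 2: one common factor.} Let $p\ge n$ and
\[
X_{1j}=\theta^{1/2}G+(1-\theta)^{1/2}e_j,\qquad Y_1=\beta G+(1-\beta^2)^{1/2}e_0,
\]
where $G,e_0,\ldots,e_p$ are independent standard normal variables and $\beta\in(0,1)$ is fixed. Then $\tau=\theta^2+(1-\theta^2)/p$, $\mu=\theta+(1-\theta)/p$ and $\gamma=\beta^2\theta$. Hence $\Delta$ has exact order $n^{-1/2}+\theta^{1/2}$. If $\theta\log^2n\to\theta_0\in[0,\infty]$, the false discovery rate tends to $\min\{1,\alpha\exp(2\beta^2\theta_0)\}$ in the known-moment version and to $\min\{1,\alpha\exp(\beta^2\theta_0/2)\}$ in the Pearson version. So the two versions can share the chi-square limit and still have different limiting error rates.

\section{Extension to nonnormal data}\label{sec4}

We now drop normality and the linear model, and assume only the following.
\begin{itemize}
\item[(C.3)] $EY_1^4\le C_0$ and $\max_jEX_{1j}^4\le C_0$ for a fixed $C_0$.
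\end{itemize}

\begin{theorem}\label{thm4}
Suppose that \textup{(C.3)} holds. Then, with $C$ depending only on $C_0$,
\begin{equation}\label{nonnormal}
E\bigl|T_k^{1/2}-|Y_k|\,\|X_k\|\bigr|\le C(n^{-1/2}+\gamma^{1/2}).
\end{equation}
If $n\to\infty$ and $\gamma\to0$, then any two of the following statements imply the third:
\begin{enumerate}
\item[(i)] $T_k\to\chi^2(1)$ in distribution;
\item[(ii)] $Y_k^2\to\chi^2(1)$ in distribution;
\item[(iii)] $p^{-1}\sum_jX_{kj}^2\to1$ in probability.
\end{enumerate}
\end{theorem}

By \eqref{order}, condition \eqref{old} implies $\gamma\to0$. For a normal response, (iii) is then necessary and sufficient for the chi-square limit, whatever the form of the dependence between $X_k$ and $Y_k$. When (iii) holds, the null distribution is asymptotically that of $Y_k^2$. Averaging over many predictors therefore gives no protection against a nonnormal response.

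\section{Conclusion}\label{sec5}

The quantities $\tau$ and $\gamma$ determine whether the chi-square limit holds, its rate, and whether it can be used for $n$ simultaneous tests. Several questions are not addressed here. Like the theorem they sharpen, our results concern clean data, so they do not cover masking or swamping. We have not treated standardization by robust estimators, or the subsampled statistics of \cite{ZLNL,Barry}. The tail results are restricted to $t$ at most a small multiple of $n^{1/2}$, which includes all polynomially small levels, and to normal data.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

We begin with the plan. Conditionally on $\cF$, the event $\|F\|>x$ is essentially the event that $B$ lies beyond one of two thresholds, one for each sign. Lemma~\ref{lem1} locates these thresholds. The terms that are odd in the sign cancel, and this gives Theorem~\ref{thm2}, which we prove before Theorem~\ref{thm1}. The lower bound in Theorem~\ref{thm1} comes from a Laplace transform when $\tau$ dominates, and from a shortage of mass near zero otherwise.

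We use the following standard facts; see \cite{Vershynin} for the concentration inequalities. Here $q\ge2$, $g$ is a standard normal vector, and $\|\cdot\|_\Fr$ and $\|\cdot\|_\op$ are the usual Frobenius and operator norms.
\begin{itemize}
\item[(F1)] (Paley--Zygmund) If $Z\ge0$, then $P(Z\ge EZ/2)\ge(EZ)^2/(4EZ^2)$.
\item[(F2)] If $M$ is symmetric and $Q=g^\top Mg-\tr M$, then $[Q]_q\le C(q^{1/2}\|M\|_\Fr+q\|M\|_\op)$, $EQ^2=2\|M\|_\Fr^2$ and $EQ^4\le15(EQ^2)^2$. By H\"older's inequality $EQ_+=E|Q|/2\ge c\|M\|_\Fr$, so (F1) gives $P(Q\ge c\|M\|_\Fr)\ge c$.
\item[(F3)] If $h$ is $l$-Lipschitz, then $[h(g)-Eh(g)]_q\le Clq^{1/2}$.
\item[(F4)] (Chevet) If $G$ is an $N\times p$ standard normal matrix, then $E\|G\Sigma^{1/2}\|_\op\le C\{(N\lambda_{\max}(\Sigma))^{1/2}+(\tr\Sigma)^{1/2}\}$.
\item[(F5)] If $v$ is uniform on the unit sphere of $\mathbb R^N$, then $[v^\top z]_q\le C|z|(q/N)^{1/2}$.
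\end{itemize}
For a random vector $Z\in\mathbb R^p$, Minkowski's inequality gives $[\|Z\|]_q^2\le p^{-1}\sum_j[Z_j]_q^2$. We use this without comment, and it is the reason that no bound on $p$ is needed.

A Pearson coefficient is bounded, and it is a smooth function of five sample moments near their expectations. Hence $|\hat\rho_j-\rho_j|\le C\min(1,S)$, where $S$ is the sum of the absolute errors of these moments. Bernstein's inequality and a variance calculation give, respectively,
\begin{equation}\label{corr}
[\hat\rho_j-\rho_j]_q\le C(q/n)^{1/2}\ \text{ under (C.1)},\qquad E(\hat\rho_j-\rho_j)^2\le C/n\ \text{ under (C.3)}.
\end{equation}
The same bounds hold for $\hat\rho_j^{(k)}$.

For the Pearson version we also need the geometry of deletion. Let $\cH\subset\mathbb R^n$ be the space of vectors whose entries sum to zero. Let $\mathbf x_j,\mathbf y\in\cH$ be the centered data columns, and let $\hat{\mathbf x}_j,\hat{\mathbf y}$ be their normalizations to unit length, a zero column being left at zero. For a unit vector $u\in\cH$, let $r_j(u)$ be the cosine of the angle between the projections of $\mathbf x_j$ and $\mathbf y$ on $u^\perp$. With $d_j=u^\top\hat{\mathbf x}_j$ and $b=u^\top\hat{\mathbf y}$,
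\begin{equation}\label{deletion}
\hat\rho_j=d_jb+r_j(u)\{(1-d_j^2)(1-b^2)\}^{1/2}.
\end{equation}
Let $u_k$ be the normalized projection on $\cH$ of the $k$th coordinate vector. Since $\cH\cap u_k^\perp$ consists of the centered vectors whose $k$th entry is zero, $r_j(u_k)=\hat\rho_j^{(k)}$.

\begin{proof}[Proof of Proposition~\ref{prop1}]
Step 1 treats the known-moment version and Steps 2--5 treat the Pearson version.

\medskip\noindent\emph{Step 1.} Take $B=Y_k$, $a=\rho$, $V=V^*=X_k-Y_k\rho$, $U=-\hat\rho^{(k)}$, $H=0$ and $A^2=\delta$. Let $\cF$ be generated by $V$ and the other observations. Then
\[
F=n(\hat\rho-\hat\rho^{(k)})=Y_kX_k-\hat\rho^{(k)}=B^2a+BV+U .
\]
Here $B$, $V$ and $U$ are independent and $V\sim N(0,\Sigma-\rho\rho^\top)$, so (a) and (c) are immediate. Part (b) follows from $EK=1-\gamma$, (F2), the normality of $J$ with variance at most $\gamma\mu$, and Bernstein's inequality for the $U_j$. Part (d) follows from $E\|U\|^2=\gamma+(1+\gamma)/(n-1)$ and $E\langle U,V\rangle^2\le\mu E\|U\|^2$.

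\medskip\noindent\emph{Step 2: construction.} Put $\sigma_j=(1-\rho_j^2)^{1/2}$ and write $\mathbf x_j=\rho_j\mathbf y+\sigma_j\mathbf w_j$. Each $\mathbf w_j$ is standard normal on $\cH$, and $(\mathbf w_1,\ldots,\mathbf w_p)$ is independent of $\mathbf y$. If $\sigma_j=0$, we take for $\mathbf w_j$ an additional independent vector. Let $\cG$ be generated by $\mathbf y$ and the $\mathbf w_j$.

The joint law of the columns is invariant under rotations of $\cH$. We may therefore replace $u_k$ by a uniform unit vector $u\in\cH$ independent of $\cG$, and set $F_j=n\{\hat\rho_j-r_j(u)\}$. Write $u=b\hat{\mathbf y}+(1-b^2)^{1/2}v$. Given $\cG$, the variables $b$ and $v$ are independent, $b$ has density proportional to $(1-b^2)^{(n-4)/2}$, and $v$ is uniform on the unit sphere of the $(n-2)$-dimensional space $\cH_0=\cH\cap\mathbf y^\perp$. So $B=n^{1/2}b$ is independent of the $\sigma$-field $\cF$ generated by $\cG$ and $v$.

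The density of $B$ is $f(y)=c_n(1-y^2/n)^{(n-4)/2}$ on $y^2<n$, where $c_n=\phi(0)\{1+O(1/n)\}$ by Stirling's formula. Hence $f\le C\phi$ everywhere, and $\log(f/\phi)=O\{(1+y^4)/n\}$ for $y^4\le n$. This proves the density bound in (a).

Let $\mathbf w_j^\circ$ be the projection of $\mathbf w_j$ on $\cH_0$, let $\hat{\mathbf w}_j=\mathbf w_j^\circ/|\mathbf w_j^\circ|$, and let $s_j=(1-\hat\rho_j^2)^{1/2}$. Then $\hat{\mathbf x}_j=\hat\rho_j\hat{\mathbf y}+s_j\hat{\mathbf w}_j$. Define
\begin{gather*}
\xi_j=n^{1/2}v^\top\hat{\mathbf w}_j,\qquad a_j=\hat\rho_js_j^2/2,\qquad V_j=s_j^3\xi_j,\qquad U_j=-a_j\xi_j^2,\\
H^8=p^{-1}\sum_j\xi_j^8,\qquad A^2=\|\hat\rho\|^2+(1+H^2)/n .
\end{gather*}

\noindent\emph{Step 3: the expansion.} Fix $j$ and omit it from the notation. Put $z=v^\top\hat{\mathbf w}$ and $m=b^2+z^2$. Then $d=\hat\rho b+sz(1-b^2)^{1/2}$, so $d^2\le m$ and $d^2=(\hat\rho b+sz)^2+O(m^2)$. Formula \eqref{deletion} becomes $r(1-d^2)^{1/2}=\hat\rho(1-b^2)^{1/2}-sbz$, that is,
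\[
(\hat\rho-r)(1-d^2)^{1/2}=sbz+\hat\rho\{(1-d^2)^{1/2}-(1-b^2)^{1/2}\}.
\]
If $m\le1/2$, the expression in braces is $\{b^2-(\hat\rho b+sz)^2\}/2+O(m^2)$. Therefore
\[
\hat\rho-r=s^3bz+\hat\rho s^2(b^2-z^2)/2+O(m|bz|+|\hat\rho|m^2).
\]
The remainder is $O(|\hat\rho|b^4+|b|^3|z|+z^4)$. This last bound remains valid if $m>1/2$ and $b^2\le1/4$, since then $z^2>1/4$ and all terms are bounded. Multiplying by $n$ and taking norms proves \eqref{decomp}.

\medskip\noindent\emph{Step 4: moments.} The bounds for $H$, $A$ and $U$ follow from (F5), \eqref{corr} and H\"older's inequality. For $K$ and $J$, write $K=nv^\top Mv$ with $M=p^{-1}\sum_js_j^6\hat{\mathbf w}_j\hat{\mathbf w}_j^\top$. We claim that
\begin{equation}\label{Mbound}
[\|M\|_\Fr]_q\le C(\epsilon^{1/2}+q/n),\qquad[\|M\|_\op]_q\le C(\mu+q/n).
\end{equation}
In the positive semidefinite order, $M$ is at most the compression of $p^{-1}\sum_j\hat{\mathbf x}_j\hat{\mathbf x}_j^\top$ to $\cH_0$. Let $\mathbb X=(\mathbf x_1,\ldots,\mathbf x_p)$. Separating the columns with $|\mathbf x_j|^2<n/4$ gives, for either matrix norm,
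\[
\|M\|_\bullet\le\frac4{np}\|\mathbb X\mathbb X^\top\|_\bullet+\frac4p\sum_j(n^{-1/2}|\mathbf x_j|-1)^2 .
\]
By (F3), the last term has $L^q$ norm at most $Cq/n$. In an orthonormal basis of $\cH$ we can write $\mathbb X=G\Sigma^{1/2}$, with $G$ an $(n-1)\times p$ standard normal matrix. The quantity $\|\mathbb X\mathbb X^\top\|_\bullet^{1/2}$ is the Schatten $4$-norm or the operator norm of $\mathbb X$, so it is $p^{1/2}$-Lipschitz in $G$. Now \eqref{Mbound} follows from (F3), (F4) and
\[
E\|\mathbb X\mathbb X^\top\|_\Fr^2=n(n-1)\tr(\Sigma^2)+(n-1)p^2 .
\]

We have $E(K\mid\cG)=n\tr(M)/(n-2)$ and $1-3\|\hat\rho\|^2\le\tr M\le1$. Thus $|E(K\mid\cG)-1|\le C(\|\hat\rho\|^2+1/n)$, which gives $|EK-1|\le C\delta$. Let $M_0$ be the traceless part of $M$ on $\cH_0$. Both norms of $M_0$ are at most those of $M$. Represent $v$ as $g/|g|$ with $g$ standard normal on $\cH_0$. Then
\[
K-E(K\mid\cG)=nv^\top M_0v=\frac n{n-2}E(g^\top M_0g\mid\cG,v).
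\]
Jensen's inequality, (F2) applied conditionally on $\cG$, and \eqref{Mbound} give the bound for $[K-1]_q$.

For a $\cG$-measurable $h\in\mathbb R^p$, the Cauchy--Schwarz inequality gives $|p^{-1}\sum_jh_js_j^3\hat{\mathbf w}_j|\le\|h\|\,\|M\|_\op^{1/2}$. By (F5) and \eqref{Mbound},
\begin{equation}\label{linear}
[\langle h,V\rangle]_q\le Cq^{1/2}\,[\|h\|]_{2q}\,(\mu+q/n)^{1/2}.
\end{equation}
Taking $h=a$ completes the proof of (b).

\medskip\noindent\emph{Step 5: parts (c) and (d).} Put $V_j^*=\sigma_j^3v^\top\mathbf w_j$. The unit vector $v$ is a function of $(\mathbf y,u)$, so it is independent of the $\mathbf w_j$, and $V^*\sim N(0,\Sigma^*)$. We have $\xi_j-v^\top\mathbf w_j=\xi_j(1-n^{-1/2}|\mathbf w_j^\circ|)$ with $|\mathbf w_j^\circ|^2\sim\chi^2(n-2)$. Also $s_j^3$ and $a_j$ are Lipschitz functions of $\hat\rho_j$. By \eqref{corr}, both $[V_j-V_j^*]_4$ and $[a_j-a_j^*]_4$ are at most $Cn^{-1/2}$. Part (c) now follows from
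\[
J-\langle a^*,V^*\rangle=\langle a-a^*,V\rangle+\langle a^*,V-V^*\rangle,
\]
together with \eqref{linear} and $\|a^*\|^2\le\mu$.

Standard normal variables with correlation $r$ satisfy $E(g_1^3g_2^3)=9r+6r^3$. Writing $v=g/|g|$ again, we get $|E(\xi_i^3\xi_j^3\mid\cG)|\le C|\hat{\mathbf w}_i^\top\hat{\mathbf w}_j|$. Hence
\[
E(\langle U,V\rangle^2\mid\cG)\le\frac C{p^2}\sum_{i,j}|a_ia_j|s_i^3s_j^3|\hat{\mathbf w}_i^\top\hat{\mathbf w}_j|\le C\|a\|^2\|M\|_\Fr ,
\]
and the right side has expectation at most $C\delta\epsilon^{1/2}$. Finally, under (C.2),
\[
\hat\rho_j/s_j=(\rho_j|\mathbf y|/\sigma_j+\hat{\mathbf y}^\top\mathbf w_j)/|\mathbf w_j^\circ| ,
\]
where $|\mathbf y|^2\sim\chi^2(n-1)$, $\hat{\mathbf y}^\top\mathbf w_j\sim N(0,1)$ and $|\mathbf w_j^\circ|^2$ are independent. By symmetry assume $\rho_j\ge0$. With probability at least $c$, both lengths lie in $[n^{1/2}/2,2n^{1/2}]$ and $\hat{\mathbf y}^\top\mathbf w_j\in[1,2]$. On this event $s_j\ge c$ and $a_j\ge c(\rho_j+n^{-1/2})$. Since $E(\xi_j^4\mid\cG)\ge1$, we conclude that $E\|U\|^2\ge c\delta$.
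\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
It suffices to show that $[n(\hat\rho_j-\hat\rho_j^{(k)})-\psi_{kj}]_q\le C_qn^{-1/2}$. In the known-moment version the difference is $\rho_j-\hat\rho_j^{(k)}$, and Bernstein's inequality applies. In the Pearson version put $\tilde X_j=n^{1/2}u_k^\top\hat{\mathbf x}_j$ and $\tilde Y=n^{1/2}u_k^\top\hat{\mathbf y}$. The identity
\[
1-\{(1-d^2)(1-b^2)\}^{1/2}=\tfrac12(d^2+b^2)+\tfrac12\{(1-d^2)^{1/2}-(1-b^2)^{1/2}\}^2
\]
and \eqref{deletion} give, for arbitrary data,
\begin{equation}\label{sif}
n(\hat\rho_j-\hat\rho_j^{(k)})=\tilde X_j\tilde Y-\tfrac12\hat\rho_j^{(k)}(\tilde X_j^2+\tilde Y^2+e_j),\qquad0\le e_j\le\frac{\tilde X_j^4+\tilde Y^4}n\le\tilde X_j^2+\tilde Y^2 .
\end{equation}
Under (C.1), $[\tilde X_j]_q\le C_q$ by (F5). Moreover,
\[
\tilde X_j-u_k^\top\mathbf x_j=\tilde X_j(1-n^{-1/2}|\mathbf x_j|),\qquad u_k^\top\mathbf x_j=(1-1/n)^{1/2}(X_{kj}-\bar X_j^{(k)}),
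\]
where $\bar X_j^{(k)}$ is the mean without observation $k$. Thus $[\tilde X_j-X_{kj}]_q\le C_qn^{-1/2}$ for every $q$, and likewise for $\tilde Y-Y_k$. Substituting these bounds and \eqref{corr} in \eqref{sif} and using H\"older's inequality finishes the proof.
\end{proof}

We now locate the thresholds. In the setting of Proposition~\ref{prop1}, fix $x\ge0$ and put $L=1+x$. Let $\eta(y)=\min(\|U\|,\|U\|^2/y)$, with $\eta(0)=\|U\|$, and define
\begin{gather*}
Z_1=L^2|K-1|+L^3|J|+L\|U\|,\qquad Z_2=L^4A^2+LH^4/n+L\eta(x),\\
Z=Z_1+Z_2,\qquad\Theta=Z_1^2+Z_2,\qquad\Pi=\frac{P(\|F\|>x\mid\cF)}{2\bPhi(x)} .
\end{gather*}
Note that $E\Pi=R(x^2)$. We use the elementary bounds $\phi(x)\le CL\bPhi(x)$ and $\bPhi(x)\ge ce^{-L^2/2}$.

\begin{lemma}\label{lem1}
There are absolute constants $c_0$ and $C$ such that
\begin{equation}\label{cond}
\Bigl|\Pi-1-\frac{x\phi(x)}{2\bPhi(x)}(K-1)\Bigr|\le C\Theta\exp\{C\min(Z,L^2)\}.
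\end{equation}
Moreover, if $Z\le c_0L^2$ and $\|F\|>x$, then $|B|\ge x-CZ/L$.
\end{lemma}

\begin{proof}
If $Z>c_0L^2$, then $\Theta\ge c$ and the left side of \eqref{cond} is at most $C(e^{L^2/2}+Z_1)$, so \eqref{cond} holds. Assume from now on that $Z\le c_0L^2$. Then
\[
|K-1|\le c_0,\qquad L|J|\le c_0,\qquad L^2A^2\le c_0,\qquad\|U\|+H^4/n\le c_0L .
\]
We first choose a small $c_1\le1/2$, and then a small $c_0\le c_1^2/4$. Condition on $\cF$, fix a sign $\varsigma$, and let $g(y)$ be the value of $\|F\|$ at $B=\varsigma y$, for $y>0$. When $y\le c_1/A$, inequality \eqref{decomp} applies, and its right side is at most $C(A^2y^3+H^4/n)$.

\medskip\noindent\emph{Step 1: large $y$.} For $2L<y\le c_1/A$,
\[
g(y)\ge y(K^{1/2}-c_1-Cc_1^2)-Cc_0L\ge\tfrac34y-\tfrac12L>x .
\]
The remaining large values are negligible, because $c_1/A\ge2L$ gives
\begin{equation}\label{far}
P(B>c_1/A\mid\cF)\le C\exp\{-c_1^2/(4A^2)-L^2\}\le CA^2\bPhi(x).
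\end{equation}

\noindent\emph{Step 2: $0<y\le2L$.} Any vectors $v\ne0$ and $w$ satisfy
\[
0\le\|v+w\|-\|v\|-\langle v,w\rangle/\|v\|\le\min\{2\|w\|,\|w\|^2/(2\|v\|)\}.
\]
With $v=\varsigma yV$ and $w=y^2a+U$, this gives
\[
g(y)=y+\ell(y)+O\{\eta(y)+L^3A^2+H^4/n\},\qquad\ell(y)=y(K^{1/2}-1)+\varsigma\frac{y^2J+\langle U,V\rangle}{K^{1/2}} .
\]
We have $|\ell(x)|\le\min(2Z_1/L,\,x/8+\|U\|)$, and $|\ell'|\le8Z_1/L^2\le1/4$ on $[0,2L]$. Put $y_0=x-\ell(x)$. Then
\[
|\ell(y)-\ell(x)|\le\tfrac14|y-y_0|+16Z_1^2/L^3 .
\]

Next, for any given constant $C_1$ there is a $C$ such that $C_1\eta(y)\le\frac14|y-y_0|+C\eta(x)$. To see this, let $c_2=\min\{1/8,1/(16C_1)\}$. If $y\ge x/2$, then $\eta(y)\le2\eta(x)$. If $\|U\|\ge c_2x$, then $\eta(y)\le\|U\|\le\eta(x)/c_2$. In the remaining case, $y_0-y\ge x/4$ and $C_1\eta(y)\le x/16$.

Combining these bounds, we obtain
\[
|g(y)-x-(y-y_0)|\le\tfrac12|y-y_0|+\tfrac12h,\qquad h=C(Z_1^2/L^3+Z_2/L).
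\]
Thus $g(y)-x$ has the sign of $y-y_0$ whenever $|y-y_0|>h$. Since $Z_1\le c_0L^2$, we have $Lh\le C\min(Z,\Theta)$. Consequently $|y_0\pm h-x|\le CZ/L\le L$, which proves the last assertion of the lemma. We may also assume that $h\ge2\eta(x)$, and then $y_0+h\ge0$. Indeed, $y_0<0$ forces $\|U\|\ge7x/8$, so that $h\ge\|U\|\ge-y_0$.

\medskip\noindent\emph{Step 3: integration.} By Steps 1 and 2, up to the error \eqref{far}, the probability $P(\|F\|>x,\varsigma B>0\mid\cF)$ lies between the two values of $\int_{x+z}^\infty f$ at $z=-\ell(x)\pm h$. For $|z|\le L$, Proposition~\ref{prop1}(a) and Taylor's formula give
\[
\int_{x+z}^\infty f=\bPhi(x+z)\{1+O(L^4/n)\},\qquad|\bPhi(x+z)-\bPhi(x)+z\phi(x)|\le C(Lz)^2e^{L|z|}\bPhi(x).
\]
Here $L^4/n\le\Theta$, $Lh\le C\Theta$, $L|z|\le CZ$ and $(Lz)^2\le C\Theta(1+Z)$. Therefore
\[
P(\|F\|>x,\varsigma B>0\mid\cF)=\bPhi(x)+\ell(x)\phi(x)+O\{\Theta e^{CZ}\bPhi(x)\}.
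\]
When we add the two signs, the terms of $\ell(x)$ that contain $\varsigma$ cancel. Since $K^{1/2}-1=(K-1)/2+O\{(K-1)^2\}$, we obtain \eqref{cond}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Put $x=t^{1/2}$, $\omega=L^4\epsilon$ and $\vartheta=L^2(\mu+n^{-1/2})$. By \eqref{order}, $\vartheta\le2\omega^{1/2}$.

\medskip\noindent\emph{Step 1: part 1.} Suppose that $\omega$ is bounded and $\vartheta\le1$. The constants in this step may depend on the bound for $\omega$. Proposition~\ref{prop1}(b) gives $L^3[J]_q\le C\{L^4\delta_q+qL^2(\mu+q/n)\}$. Bounding the other terms of $Z$ directly, and using $\gamma\le\mu$, we get
\[
[Z]_q\le C\{\omega+(q\omega)^{1/2}+\vartheta^{1/2}q(1+q/L^2)\}.
\]
Since $\min(\vartheta^{1/2}q^2/L^2,L^2)\le\vartheta^{1/4}q$, it follows that
\[
[\min(Z,L^2)]_q\le\min([Z]_q,L^2)\le C\{\omega+(q\omega)^{1/2}+\vartheta^{1/4}q\}.
\]
Summing the exponential series shows that the exponential factor in \eqref{cond} has bounded $L^4$ norm once $\vartheta$ is small enough. By Proposition~\ref{prop1}(b) with fixed $q$,
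\[
[\Theta]_4\le C\{\omega+L\min(\delta^{1/2},\delta/x)\}\le C\{\omega+\delta(t+\delta)^{-1/2}\}.
\]
The term in \eqref{cond} that is linear in $K-1$ has expectation $O(L^2\delta)$ and bounded $L^2$ norm. Taking expectations in \eqref{cond}, and noting that $L^4\le4(1+t)^2$, proves \eqref{relative}. We have also shown that
\begin{equation}\label{UI}
E\Pi^2+EZ^2=O(1)\qquad\text{if }\omega=O(1)\text{ and }\vartheta\to0 .
\end{equation}

\noindent\emph{Step 2: preparation for part 2.} Let $K^*=\|V^*\|^2$ and $\tau^*=\|\Sigma^*\|_\Fr^2/p^2$. Then $1-3\gamma\le EK^*\le1$, $\var K^*=2\tau^*$ and $\|\Sigma^*\|_\op\le p\mu$. Since $(\Sigma^2)_{jj}\le p\mu$,
\[
\|\Sigma-\Sigma^*\|_\Fr\le\|\rho\rho^\top\|_\Fr+2\|(I-\Lambda)\Sigma\|_\Fr\le p\gamma+2p(\mu\gamma)^{1/2}.
\]
Hence
\begin{equation}\label{taustar}
|(\tau^*)^{1/2}-\tau^{1/2}|\le3(\mu\gamma)^{1/2}.
\end{equation}
Because $x\to\infty$ and $x^4/n\to0$, Proposition~\ref{prop1}(a) also gives
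\begin{equation}\label{local}
\frac{f(x+z/x)}{x\bPhi(x)}\to e^{-z}\qquad\text{uniformly for bounded }z .
\end{equation}

\noindent\emph{Step 3: the lower bound for $\nu<\infty$.} By (C.2), both $t^2\tau$ and $t^2\gamma$ are bounded. It suffices to argue along subsequences, so assume that $t^2\tau/4\to\nu_1$ and $t^2\kappa/2\to\nu_2$, where $\nu_1+\nu_2=\nu$. For a sign $\varsigma$, let
\[
Q_\varsigma=\tfrac t2(\|V+\varsigma xa\|^2-1)=\tfrac t2(K-1)+\varsigma x^3J+\tfrac{t^2}2\|a\|^2 ,
\]
and define $Q_\varsigma^*$ in the same way from $V^*$ and $a^*$. By Proposition~\ref{prop1}(c),
\[
Q_\varsigma-Q_\varsigma^*=O_p\bigl[tn^{-1/2}+\{t^3(\mu+1/n)/n\}^{1/2}+t^2(\gamma/n)^{1/2}+t^2/n\bigr]=o_p(1).
\]
The law of $Q_\varsigma^*$ does not depend on $\varsigma$, and each of its moments is bounded. Along a further subsequence it converges in distribution, with all its moments, to a variable $Q$. By Step 2, $EQ=\nu_2$ and $\var Q\ge2\nu_1$.

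Up to an additive constant, $Q_\varsigma^*$ is a nonnegative combination of independent noncentral chi-square variables. Its cumulants of order two and higher are therefore nonnegative, and so are those of $Q$. Central moments are polynomials in these cumulants with nonnegative coefficients. Thus each central moment of $Q$ is at least the corresponding moment of $N(0,2\nu_1)$. Since $e^z$ is at least each of its Taylor polynomials of odd degree, $Ee^Q\ge e^{\nu_2+\nu_1}=e^\nu$.

Fix $m>0$ and let $B=\varsigma(x+z/x)$ with $|z|\le m$. Both $\|U\|$ and the right side of \eqref{decomp} are $o_p(1/x)$, and
\[
\|V+Ba\|=(1+2Q_\varsigma/t)^{1/2}+O(mA/x),\qquad xA=o_p(1).
\]
Hence $x(\|F\|-x)=z+Q_\varsigma+o_p(1)$, uniformly in $|z|\le m$. By \eqref{local} and the independence of $B$ and $\cF$,
\begin{equation}\label{window}
\frac{P(\|F\|>x,\ \bigl||B|-x\bigr|\le m/x)}{2\bPhi(x)}\to E\int_{-m}^m1\{z>-Q\}e^{-z}\,dz .
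\end{equation}
As $m\to\infty$, the right side increases to $Ee^Q$. So $\liminf R(t)\ge e^\nu$.

\medskip\noindent\emph{Step 4: the limit for $\nu<\infty$ and $t\mu\to0$.} Now $\var(x^3\langle a^*,V^*\rangle)\le t^3\kappa\mu\to0$. The cumulant of order $i\ge3$ of $tK^*/2$ is $O\{(t\mu)^{i-2}t^2\tau^*\}\to0$. Thus $Q\sim N(\nu_2,2\nu_1)$ and $Ee^Q=e^\nu$.

It remains to bound the part of $R(t)$ that \eqref{window} omits. The event $|B|>x+m/x$ contributes at most $Ce^{-m}$. By Lemma~\ref{lem1}, if $\|F\|>x$ and $|B|<x-m/x$, then $Z>\min(m/C,c_0L^2)$. By \eqref{UI} and the Cauchy--Schwarz inequality, this event eventually contributes at most $E(\Pi1\{Z>m/C\})=O(1/m)$. Letting $m\to\infty$ gives $R(t)\to e^\nu$.

\medskip\noindent\emph{Step 5: $\nu=\infty$.} Put $\zeta=t\gamma+\tau^{1/2}$, so that $t\zeta\to\infty$. Each of $1/t$, $n^{-1/2}$, $t/n$ and $\gamma^{1/2}\le(\zeta/t)^{1/2}$ is $o(\zeta)$. By (F2) and \eqref{taustar}, with probability at least $c$ we have $K^*\ge1+c\tau^{1/2}-o(\zeta)$.

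Fix $m>0$, and choose the $\cF$-measurable sign $\varsigma$ so that $\varsigma J\ge0$. For $y\in[x-m/x,x]$, Proposition~\ref{prop1}(c) gives
\[
\|V+\varsigma ya\|^2\ge K+y^2\|a\|^2\ge K^*+y^2\kappa/2-o_p(\zeta).
\]
By (C.2), the right side is at least $1+c\zeta$ on an event in $\cF$ of probability at least $c-o(1)$. On this event, \eqref{decomp} shows that, uniformly for $B=\varsigma y$ with $y$ in the stated interval,
\[
\|F\|\ge x+cx\min(\zeta,1)-m/x-O_p(\delta^{1/2}+1/x).
\]
The two subtracted terms are $o_p\{x\min(\zeta,1)\}$. By \eqref{local}, $\liminf R(t)\ge c(e^m-1)$ with $c$ independent of $m$. Hence $R(t)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We prove the upper bound first, then necessity in part 2, and finally the lower bound.

\medskip\noindent\emph{Step 1: the upper bound.} We may assume that $\epsilon$ is smaller than the constant $c$ in Theorem~\ref{thm2}. Define $t_0$ by $(1+t_0)^2\epsilon=c$. For $t\le t_0$, multiplying \eqref{relative} by $P(\chi^2(1)>t)\le C(1+t)^{-2}$ bounds the absolute error by $C(\epsilon+\delta^{1/2})$. For $t>t_0$, both tails are at most $CP(\chi^2(1)>t_0)\le C\epsilon$. Hence $\Delta\le C(\delta^{1/2}+\tau)$. Together with \eqref{order}, this proves sufficiency in part 2.

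\medskip\noindent\emph{Step 2: $\Delta\to0$ implies $\delta\to0$.} By Proposition~\ref{prop2}, $ET_k^2\le C$. So $\Delta\to0$ implies $ET_k\to1$. In the known-moment version $ET_k=(1+\gamma)n/(n-1)$, and the claim follows. In the Pearson version $T_k\le4n^2$, which forces $n\to\infty$. Since $E\psi_{kj}^2=(1-\rho_j^2)^2$, Proposition~\ref{prop2} then gives $ET_k\le1-\gamma+o(1)$, so $\gamma\to0$.

\medskip\noindent\emph{Step 3: the term $\tau$.} Let $Y'$ be a standard normal variable independent of the data, and put $K'=\|X_k+(Y'-Y_k)\rho\|^2$. The vector inside the norm is $N(0,\Sigma)$ and is independent of $Y_k$. By Proposition~\ref{prop2} and the triangle inequality,
\[
E\bigl|T_k^{1/2}-|Y_k|(K')^{1/2}\bigr|\le C\delta^{1/2}.
\]
The function $e^{-y^2/2}$ is Lipschitz, so $Ee^{-T_k/2}=E(1+K')^{-1/2}+O(\delta^{1/2})$. By strict convexity, for all $w\ge0$,
\[
(1+w)^{-1/2}\ge2^{-1/2}-2^{-5/2}(w-1)+c\min\{(w-1)^2,1\}.
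\]
We have $EK'=1$, and (F2) gives $E\min\{(K'-1)^2,1\}\ge c\tau$. Integration by parts shows that $|Ee^{-T_k/2}-2^{-1/2}|\le\Delta$. Therefore
\begin{equation}\label{laplace}
\Delta\ge c\tau-C\delta^{1/2}.
\end{equation}
Convergence in distribution to $\chi^2(1)$ is equivalent to $\Delta\to0$. Thus Step 2 and \eqref{laplace} prove necessity in part 2.

\medskip\noindent\emph{Step 4: the term $\delta^{1/2}$.} Suppose that the lower bound fails for some $\rho_0$. Then $\Delta=o(\delta^{1/2}+\tau)$ along a sequence of models satisfying (C.2). By Steps 2 and 3, we have $\delta\to0$, $\epsilon=O(\delta^{1/2})$ and $\Delta=o(\delta^{1/2})$.

Let $D$ be the distance from $U$ to the line spanned by $V$, so that $D^2=\|U\|^2-\langle U,V\rangle^2/K$. By Proposition~\ref{prop1}(b) and (d), $K\to1$ in probability, $\langle U,V\rangle^2=o_p(\delta)$, $E\|U\|^2\ge c\delta$ and $E\|U\|^4\le C\delta^2$. By (F1) there is a constant $\theta>0$ such that, with $x=\theta\delta^{1/2}$, we eventually have $P(D>2x)\ge\theta$.

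By Markov's inequality with sufficiently high fixed moments, the event
\[
|K-1|\le\delta^{1/8},\qquad A+\|U\|\le\delta^{2/5},\qquad H^4/n\le\delta^{3/4},\qquad|B|\le\delta^{-1/5}
\]
has probability $1-O(\delta)$. On this event \eqref{decomp} gives $\|F-BV-U\|\le C(AB^2+\delta^{3/4})$, and $AB^2\le\delta^{1/5}|B|$. If moreover $\|F\|\le x$, it follows first that $|B|\le C\delta^{2/5}$, and then that
\[
\|BV+U\|\le x+C\delta^{3/4}=\{1+o(1)\}x .
\]
Given $\cF$, the values of $B$ that satisfy this inequality form an interval of length at most $\{2+o(1)\}x$. The interval is empty if $D>2x$. Since $\sup f\le\phi(0)+o(1)$,
\[
P(T_k\le x^2)\le\{1-\theta+o(1)\}\,2x\phi(0)+O(\delta).
\]
On the other hand, $P(\chi^2(1)\le x^2)=\{1+o(1)\}\,2x\phi(0)$. This contradicts $\Delta=o(\delta^{1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Define $x_i$ by $2\bPhi(x_i)=\alpha i/n$. Then $c\le x_i^2\le2\log(n/\alpha)$, with $c$ depending on $\alpha$, and $x_i^2\sim2\log n$ for fixed $i$. Put $h=n^{-1/3}$. Proposition~\ref{prop2} with $q=12$ gives
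\begin{equation}\label{couple}
P\{|T_k^{1/2}-(T_k^*)^{1/2}|\ge h\}\le Cn^{-2}.
\end{equation}
Let $\pi_i^\pm=P\{(T_1^*)^{1/2}>x_i\mp h\}$, and let $W_{(1)}\le\cdots\le W_{(n)}$ be the order statistics of $n$ independent uniform variables on $[0,1]$. The $T_k^*$ are i.i.d., so \eqref{couple} and a union bound give
\begin{equation}\label{sandwich}
P(W_{(i)}\le\pi_i^-\text{ for some }i)-o(1)\le\FDR\le P(W_{(i)}\le\pi_i^+\text{ for some }i)+o(1).
\end{equation}
Since $hx_1\to0$, a second use of \eqref{couple} shows that, uniformly in $i$,
\[
\frac{\pi_i^-}{\alpha i/n}\ge\{1-o(1)\}R\{(x_i+2h)^2\}-o(1),\qquad\frac{\pi_i^+}{\alpha i/n}\le\{1+o(1)\}R\{(x_i-2h)^2\}+o(1).
\]
We use the identity of Simes \cite{Simes}: $P(W_{(i)}\le\lambda i/n\text{ for some }i)=\lambda$ for $0\le\lambda\le1$.

Fix $0<\lambda<\min(1,\alpha e^\nu)$ and an integer $m$. By part 2 of Theorem~\ref{thm2}, eventually $\pi_i^-\ge\lambda i/n$ for all $i\le m$. Chernoff's bound gives $P(W_{(i)}\le\lambda i/n)\le(\lambda e^{1-\lambda})^i$, and $\lambda e^{1-\lambda}<1$. Hence
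\[
\liminf\FDR\ge\lambda-\sum_{i>m}(\lambda e^{1-\lambda})^i .
\]
Letting $m\to\infty$ and then increasing $\lambda$ proves the lower bound.

Now suppose that $\nu<\infty$ and $\mu\log n\to0$. Take any sequence of indices $i$, and let $t=(x_i-2h)^2$. Along a subsequence on which $t$ is bounded, $R(t)\to1$ by part 1 of Theorem~\ref{thm2}. Along a subsequence on which $t\to\infty$ and $t^2(\tau+2\kappa)/4\to\nu'$, we have $\nu'\le\nu$, and $R(t)\to e^{\nu'}$ by part 2. Thus $\pi_i^+\le\{\alpha e^\nu+o(1)\}i/n$ uniformly in $i$. The upper bound follows from \eqref{sandwich} and the identity of Simes. For $\nu=\infty$ the upper bound is trivial.

Finally, $\tau+2\kappa$ is comparable to $\tau+\gamma$, and $\nu=0$ implies $\mu\log n\to0$ by \eqref{order}. The last assertions follow by passing to subsequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Constants in this proof may depend on $C_0$.

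\medskip\noindent\emph{Step 1: the bound \eqref{nonnormal}.} In the known-moment version the left side is at most $E\|\hat\rho^{(k)}\|\le C\delta^{1/2}$. Consider the Pearson version, with the notation of \eqref{sif}. Let $z_j=u_k^\top\mathbf x_j=(1-1/n)^{1/2}(X_{kj}-\bar X_j^{(k)})$, and let $S_j$ be the centered sum of squares of column $j$ without observation $k$. Then $\tilde X_j=n^{1/2}z_j/(S_j+z_j^2)^{1/2}$.

Form $\lfloor(n-1)/2\rfloor\ge n/4$ disjoint pairs from the remaining observations. The sum of their half squared differences is at most $S_j$. These terms are independent and nonnegative, with mean one and bounded second moment. Chernoff's bound, with $e^{-w}\le1-w+w^2/2$ for $w\ge0$, gives $P(S_j<n/8)\le e^{-cn}$. When $S_j<n/8$ we use $\tilde X_j^2\le n$. Otherwise,
\[
|\tilde X_j|\le C|z_j|,\qquad|\tilde X_j-z_j|\le C|z_j|\{|(S_j/n)^{1/2}-1|+n^{-1/2}|z_j|\}.
\]
By (C.3), $E(\bar X_j^{(k)})^4\le C/n^2$. The second and fourth moments of $(S_j/n)^{1/2}-1$ are both at most $E(S_j/n-1)^2\le C/n$. Also $X_{kj}$ is independent of $(\bar X_j^{(k)},S_j,\hat\rho_j^{(k)})$. Using $|z_j|\le|X_{kj}|+|\bar X_j^{(k)}|$, $|\hat\rho_j^{(k)}|\le1$ and \eqref{corr}, we obtain
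\[
E(\tilde X_j-X_{kj})^2\le C/n,\qquad E\tilde X_j^4\le C,\qquad E\{(\hat\rho_j^{(k)})^2\tilde X_j^4\}\le C(\rho_j^2+1/n).
\]
The first two bounds hold for $\tilde Y$ as well. By \eqref{sif}, $\bigl|T_k^{1/2}-|Y_k|\,\|X_k\|\bigr|$ is at most
\[
|\tilde Y-Y_k|\,\|\tilde X\|+|Y_k|\,\|\tilde X-X_k\|+\tilde Y^2\|\hat\rho^{(k)}\|+\Bigl\{\frac1p\sum_j(\hat\rho_j^{(k)})^2\tilde X_j^4\Bigr\}^{1/2}.
\]
By the Cauchy--Schwarz inequality, each term has expectation at most $C\delta^{1/2}$.

\medskip\noindent\emph{Step 2: the three statements.} By \eqref{nonnormal}, statement (i) is equivalent to $Y_k^2\|X_k\|^2\to\chi^2(1)$. Under (iii), statements (i) and (ii) are therefore equivalent by Slutsky's theorem.

Suppose that (i) and (ii) hold. The pair $(Y_k^2,\|X_k\|^2)$ is tight. Let $(S,W)$ be a subsequential limit in distribution. Both $S$ and $SW$ are $\chi^2(1)$, so $W>0$ almost surely, and $\log W=\log(SW)-\log S$ is integrable with mean zero. Fatou's lemma gives $EW\le1$. The nonnegative variable $W-1-\log W$ thus has mean at most zero, and $W=1$ almost surely. This proves (iii).
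\end{proof}

\end{document}
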